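\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\begin{document}

\begin{center}
{\LARGE\bf A Short Proof of Adaptive Consensus for\\[5pt]
Linear Agents on Connected Undirected Graphs}
\end{center}
\vskip 0.3cm
\centerline{Claude. Autonomous unpublished manuscript}
\vskip 0.8cm

{\noindent\small{\bf Abstract}:
This paper gives a short proof of the consensus theorems of Li, Liu, Ren,
and Xie for identical, stabilizable and detectable linear agents that use
relative outputs over a connected undirected graph. Their edge-based and
node-based adaptive protocols reduce to the same matrix differential
equation, written with the incidence matrix in the first case and with its
transpose in the second. One inequality bounds the weights in this
equation, and convergence then follows from a stable linear system with a
square integrable input. No result on Laplacian eigenvalues and no
invariance principle is used. The argument also covers both protocols with
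a zero-input leader that can reach all followers, provided the links among
followers are undirected, and the edge-based protocol under switching among
connected undirected graphs.

\vskip 0.2cm
\noindent{\bf Keywords}: Consensus, adaptive coupling weight, output
feedback, incidence matrix, high-gain adaptation.}

\section{Introduction}

A group of agents reaches consensus when the differences between their
states tend to zero under feedback from their neighbors \cite{OM}. For
agents with general linear dynamics, fixed-gain designs such as \cite{LDCH}
call for a coupling weight above a threshold that depends on the whole
communication graph. Adaptive weights \cite{DDG,LRLF} spare the agents from
knowing this threshold. Li, Liu, Ren, and Xie \cite{LLRX} obtained such a
design from relative outputs, with one weight per edge or one weight per
node. Their main result is that, for identical stabilizable and detectable
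agents on a connected undirected graph, either protocol yields consensus,
vanishing protocol states, and convergent weights.

The proof in \cite{LLRX} builds a block Lyapunov function for the agent and
protocol states, tunes two constants through a Laplacian eigenvalue bound
and a Schur complement, and applies LaSalle's principle. The node-based
protocol is treated with a second Lyapunov function, weighted by the
Laplacian, and a diagonalization. Related works suggest some savings. For
different protocols on directed graphs, Lv, Li, Duan, and Chen \cite{LLDC}
analyze the observer error first and the remaining states afterwards, which
removes the need for a block function. What is left can be handled by the
edge-based arguments of \cite[Theorem 1]{LRLF} and of Shafi and Arcak
\cite[Theorem 1]{SA}, and by the node-based argument of
\cite[Theorem 4]{LCD}. This combination is the shortest earlier route we
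know. It still has two separate Lyapunov computations, each using the
Laplacian spectrum and ending with LaSalle's principle or Barbalat's lemma.

In this paper, both theorems are deduced from one short lemma about an
arbitrary real matrix $M$. If $D$ is the incidence matrix of the graph,
the edge-based protocol is the case $M=D$, and the node-based protocol,
written in terms of differences along edges, is the case $M=D^T$. We have
not seen this identification elsewhere. The lemma has no rank or
connectivity hypothesis, and its energy estimate only has to give
boundedness. Indeed, the increment of a weight is proportional to the
integral of the square of the signal it multiplies, so bounded weights make
all coupling terms square integrable. Every state we need to control is
then the response of a stable linear system to a square integrable input.

Several ingredients are borrowed. The difference between protocol state and
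agent state is already a coordinate in \cite{LLRX}, and we treat it first,
as in \cite{LLDC}. For $M=D$ our energy has the form used in \cite{LRLF,SA}.
The passage from a bounded gain to a square integrable output and then to a
vanishing state is classical in high-gain adaptive stabilization
\cite{BW,Ilch}. Incidence factorizations and edge coordinates are standard
in cooperative control \cite{Arcak,ZM}.

Section 2 fixes the notation. Section 3 contains the proof of the main
result. Sections 4 and 5 derive the leader-follower and switching versions,
so that Theorems 1--5 below are Theorems 1--5 of \cite{LLRX}. An explicit
example is worked out in Section 6, and Section 7 sums up.

\section{Notation and Preliminaries}

For real matrices of equal size, let
$\langle X,Y\rangle=\mathrm{tr}(X^TY)$ and
$\|X\|^2=\langle X,X\rangle$. This norm is submultiplicative. The $\ell$-th
column of $Y$ is $Y_\ell$, the standard basis vectors are $e_i$, and
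$\mathbf 1$ is a vector of ones. We write $f\in\mathcal L^2$ if
$\int_0^\infty\|f\|^2dt<\infty$. Every real matrix $M$ has a Moore--Penrose
inverse $M^+$, for which $MM^+M=M$ and both $MM^+$ and $M^+M$ are
symmetric. Thus $\Pi=MM^+$ is the orthogonal projector onto the column
space of $M$, and
\begin{equation}\label{pinv}
\Pi M=M,\qquad M^T\Pi=M^T,\qquad M=MM^T(M^+)^T.
\end{equation}

Let $\mathcal G$ be a graph without loops on the nodes $1,\dots,N$, where
$N\ge2$. Put $a_{ij}=1$ if node $i$ receives information from node $j$, and
$a_{ij}=0$ otherwise. If $\mathcal G$ is undirected, its incidence matrix
$D$ has a column $e_i-e_j$ for each edge $\{i,j\}$, $i<j$. Let
$X=[x_1,\dots,x_N]$, and let $K$ be diagonal with entry $c_{ij}=c_{ji}$ for
the edge $\{i,j\}$. Then the columns of $XD$ are the differences $x_i-x_j$
along edges, and
\begin{equation}\label{inc}
(XDKD^T)_i=\sum_{j=1}^Nc_{ij}a_{ij}(x_i-x_j).
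\end{equation}
If $\mathcal G$ is connected, summing along paths shows that $XD\to0$
implies $x_i-x_j\to0$ for all $i,j$.

All state limits will come from the following standard fact.

\medskip
{\bf Lemma 1}. If $H$ is Hurwitz, $f\in\mathcal L^2$, and
$\dot\xi=H\xi+f$, then $\xi(t)\to0$.

{\bf Proof.} For $t\ge s$, variation of constants and the Cauchy--Schwarz
inequality give
$$
\|\xi(t)\|\le\|e^{H(t-s)}\xi(s)\|
+\Big(\int_0^\infty\|e^{Hr}\|^2dr\int_s^\infty\|f(r)\|^2dr\Big)^{1/2}.
$$
Let $t\to\infty$ and then $s\to\infty$. \hfill$\blacksquare$

\section{Consensus on Undirected Graphs}

The agents are
\begin{equation}\label{agent}
\dot x_i=Ax_i+Bu_i,\qquad y_i=Cx_i,\qquad i=1,\dots,N,
\end{equation}
with $x_i\in\mathbf R^n$, $u_i\in\mathbf R^p$, and $y_i\in\mathbf R^q$.
Agent $i$ keeps a protocol state $v_i\in\mathbf R^n$ and forms, for each
neighbor $j$, the signal
$$
\eta_{ij}=C(v_i-v_j)-(y_i-y_j).
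$$
The edge-based protocol of \cite{LLRX} is
\begin{equation}\label{edge}
\begin{aligned}
\dot v_i&=(A+BF)v_i+L\sum_{j=1}^Nc_{ij}a_{ij}\eta_{ij},\\
\dot c_{ij}&=\kappa_{ij}a_{ij}\|\eta_{ij}\|^2,\qquad u_i=Fv_i,
\end{aligned}
\end{equation}
where $\kappa_{ij}=\kappa_{ji}>0$ and $c_{ij}(0)=c_{ji}(0)$. The node-based
protocol is
\begin{equation}\label{node}
\begin{aligned}
\dot v_i&=(A+BF)v_i+d_iL\sum_{j=1}^Na_{ij}\eta_{ij},\\
\dot d_i&=\tau_i\Big\|\sum_{j=1}^Na_{ij}\eta_{ij}\Big\|^2,\qquad u_i=Fv_i,
\end{aligned}
\end{equation}
where $\tau_i>0$. In \cite{LLRX} these squared norms are written as
quadratic forms with the matrix
$\Gamma=\left[\begin{smallmatrix}I_q&-I_q\\-I_q&I_q\end{smallmatrix}\right]$.
The initial data are otherwise arbitrary; in particular, the initial
weights may be negative.

Arrange the states as columns of $X=[x_1,\dots,x_N]$ and
$V=[v_1,\dots,v_N]$, and let $W=V-X$, with columns $w_i$. Then
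$\eta_{ij}=C(w_i-w_j)$, and under either protocol
\begin{equation}\label{loop}
\dot W=AW+LU,\qquad \dot V=(A+BF)V+LU,
\end{equation}
where $U_i=\sum_jc_{ij}a_{ij}\eta_{ij}$ for \eqref{edge} and
$U_i=d_i\sum_ja_{ij}\eta_{ij}$ for \eqref{node}.

\subsection{Consensus Under the Edge-Based Protocol}

{\bf Theorem 1}. Let $\mathcal G$ be undirected and connected, let $A+BF$
be Hurwitz, and let $L=-Q^{-1}C^T$, where $Q>0$ satisfies
\begin{equation}\label{lmi}
A^TQ+QA-2C^TC<0.
\end{equation}
Then every solution of \eqref{agent} and \eqref{edge} exists for all
$t\ge0$, $x_i-x_j\to0$ and $v_i\to0$ for all $i,j$, and every $c_{ij}$ has
a finite limit.

\medskip
The proof rests on the next lemma, which involves no graph.

\medskip
{\bf Lemma 2}. Let $Q$ and $L$ be as in Theorem 1, let
$M\in\mathbf R^{r\times m}$ be arbitrary, and let
$\kappa_1,\dots,\kappa_m>0$. Consider
\begin{equation}\label{core}
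\dot Z=AZ+LYKM^T,\qquad Y=CZM,\qquad
\dot k_\ell=\kappa_\ell\|Y_\ell\|^2,
\end{equation}
where $Z\in\mathbf R^{n\times r}$ and $K=\mathrm{diag}(k_1,\dots,k_m)$.
Every solution exists for all $t\ge0$, $K$ has a finite limit,
$Y\in\mathcal L^2$, and $ZM\to0$.

{\bf Proof.} Put $S=ZMM^+$ and $\alpha=\|M^+\|^2$. By \eqref{pinv},
\begin{equation}\label{proj}
\dot S=AS+LYKM^T,\qquad Y=CSM,\qquad CS=YM^+.
\end{equation}
Using $QL=-C^T$, then \eqref{lmi} and $\|CS\|^2\le\alpha\|Y\|^2$, we get
\begin{equation}\label{energy}
\begin{aligned}
\frac{d}{dt}\langle S,QS\rangle
&=\langle S,(A^TQ+QA)S\rangle-2\langle Y,YK\rangle\\
&\le2\sum_{\ell}(\alpha-k_\ell)\|Y_\ell\|^2
=-\frac{d}{dt}\sum_{\ell}\frac{(k_\ell-\alpha)^2}{\kappa_\ell}.
\end{aligned}
\end{equation}
Integration shows that $S$ and $K$ are bounded. Hence $Z$ solves a linear
equation with bounded input, and the solution exists for all $t\ge0$. Since
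$k_\ell(t)=k_\ell(0)+\kappa_\ell\int_0^t\|Y_\ell\|^2$ is bounded,
$Y\in\mathcal L^2$ and $K$ converges. Finally, \eqref{proj} gives
\begin{equation}\label{filter}
\dot S=(A+LC)S+LY(KM^T-M^+).
\end{equation}
The matrix $A+LC$ is Hurwitz, because \eqref{lmi} reads
$(A+LC)^TQ+Q(A+LC)<0$. By Lemma 1, $S\to0$, and so $ZM=SM\to0$.
\hfill$\blacksquare$

\medskip
{\bf Proof of Theorem 1.} The weights $c_{ij}$ and $c_{ji}$ have the same
initial value and derivative, and are constant unless $\{i,j\}$ is an edge.
Let $K$ be the diagonal matrix of edge weights and let $Y=CWD$. By
\eqref{inc}, $U=YKD^T$, so \eqref{core} holds with
$$
Z=W,\qquad M=D.
$$
By Lemma 2, the weights converge, $WD\to0$, and $U$ is defined for all
$t\ge0$ and lies in $\mathcal L^2$. The solutions of the linear equations
\eqref{loop} are therefore global, and $V\to0$ by Lemma 1. Thus
$XD=VD-WD\to0$, which gives consensus because $\mathcal G$ is connected.
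\hfill$\blacksquare$

\medskip
{\bf Remark 1}. Gains as in Theorem 1 exist when $(A,B)$ is stabilizable
and $(A,C)$ is detectable. One may take $Q=P^{-1}$, where $P>0$ solves the
Riccati equation $AP+PA^T-PC^TCP+I=0$.

\subsection{Consensus Under the Node-Based Protocol}

The second protocol needs no further estimate.

\medskip
{\bf Theorem 2}. Let $\mathcal G$, $F$, and $L$ be as in Theorem 1. Then
every solution of \eqref{agent} and \eqref{node} exists for all $t\ge0$,
$x_i-x_j\to0$ and $v_i\to0$ for all $i,j$, and every $d_i$ has a finite
limit.

{\bf Proof.} Let $K=\mathrm{diag}(d_1,\dots,d_N)$ and $Y=CWDD^T$. By
\eqref{inc} with unit weights, $U=YK$ and $\dot d_i=\tau_i\|Y_i\|^2$.
Multiplying $\dot W=AW+LYK$ on the right by $D$ gives \eqref{core} with
$$
Z=WD,\qquad M=D^T.
$$
By Lemma 2, the weights converge, $U\in\mathcal L^2$, and $WDD^T\to0$. Then
$WD=WDD^T(D^+)^T\to0$ by \eqref{pinv}. As before, the solutions of
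\eqref{loop} are global, $V\to0$ by Lemma 1, and $XD=VD-WD\to0$.
\hfill$\blacksquare$

\medskip
{\bf Remark 2}. The number $\alpha$ plays the part of the eigenvalue
threshold in \cite{LLRX,LRLF,SA}. It is finite for every matrix, which is
why the same lemma accepts both $D$ and $D^T$. Connectivity is used only at
the end, to pass from neighbors to arbitrary pairs of agents.

\medskip
{\bf Remark 3}. Strictness in \eqref{lmi} serves only to make $A+LC$
Hurwitz. All theorems of this paper remain true if \eqref{lmi} is replaced
by detectability of $(A,C)$ together with $A^TQ+QA\le\theta C^TC$ for some
$\theta\ge0$. The latter is the linear case of the inequality assumed in
\cite{SA}. To see this, take $\alpha=\theta\|M^+\|^2/2$, choose $J$ with
$A+JC$ Hurwitz, and replace \eqref{filter} by
$\dot S=(A+JC)S+LYKM^T-JYM^+$.

\section{Consensus on Leader-Follower Graphs}

Now let agent 1 be a leader, with $u_1=0$ and $\dot v_1=(A+BF)v_1$, where
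$v_1(0)$ is arbitrary. The followers $i=2,\dots,N$ run \eqref{edge} or
\eqref{node}. The symmetry conditions in \eqref{edge} are imposed only for
pairs of followers.

\medskip
{\bf Assumption 1}. The leader receives no information, the links between
followers are undirected, and every follower can be reached from the leader
by a directed path.

\medskip
Since $u_1$ need not equal $Fv_1$, we have $\dot w_1=Aw_1+BFv_1$. The last
term decays exponentially, and the next lemma absorbs it.

\medskip
{\bf Lemma 3}. Lemma 2 remains true if a continuous, exponentially decaying
term $G(t)$ is added to the equation for $\dot Z$.

{\bf Proof.} The equations for $\dot S$ in \eqref{proj} and \eqref{filter}
gain the term $G\Pi$, where $\Pi=MM^+$. Put
$\Phi=\langle S,QS\rangle+\sum_\ell(k_\ell-\alpha)^2/\kappa_\ell$ and
$g=\|Q^{1/2}G\Pi\|$. The computation \eqref{energy} now gives
$$
\dot\Phi\le2\langle S,QG\Pi\rangle\le2g\sqrt\Phi\le g(1+\Phi).
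$$
As $g$ is integrable, $\log(1+\Phi)$ is bounded, and so are $S$ and $K$.
The rest of the proof of Lemma 2 applies, because $G$ is bounded and lies
in $\mathcal L^2$. \hfill$\blacksquare$

\medskip
Let $D$ be the incidence matrix of the connected graph obtained by
ignoring directions, and let $\bar D$ be $D$ without its first row. Put
$\bar W=[w_2-w_1,\dots,w_N-w_1]$, $\bar U=[U_2,\dots,U_N]$, and
$G=-BFv_1\mathbf 1^T$. The columns of $D$ each sum to zero, so
$WD=\bar W\bar D$. Moreover,
\begin{equation}\label{lf}
\dot{\bar W}=A\bar W+L\bar U+G.
\end{equation}

{\bf Theorem 3}. Let Assumption 1 hold and let $F$ and $L$ be as in
Theorem 1. If the followers run \eqref{edge}, then every solution exists
for all $t\ge0$, $x_i-x_1\to0$ and $v_i\to0$ for all $i$, and every weight
has a finite limit.

{\bf Proof.} Let $K$ be the diagonal matrix of edge weights, the edge
$\{1,i\}$ carrying $c_{i1}$, and let $Y=CWD=C\bar W\bar D$. By \eqref{inc},
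$\bar U=YK\bar D^T$. Lemma 3 applies to \eqref{lf} with $Z=\bar W$ and
$M=\bar D$. Hence the weights converge, $\bar U\in\mathcal L^2$, and
$WD\to0$. The agent and protocol states solve linear equations driven by
$\bar U$, so they are global, and $V\to0$ by Lemma 1. Thus $XD\to0$.
\hfill$\blacksquare$

\medskip
{\bf Theorem 4}. Under the hypotheses of Theorem 3, the same conclusions
hold if the followers run \eqref{node} instead of \eqref{edge}.

{\bf Proof.} Let $K=\mathrm{diag}(d_2,\dots,d_N)$ and
$Y=C\bar W\bar D\bar D^T$, so that $\bar U=YK$. Multiply \eqref{lf} on the
right by $\bar D$ and apply Lemma 3 with $Z=\bar W\bar D$, $M=\bar D^T$,
and added term $G\bar D$. The weights converge, $\bar U\in\mathcal L^2$,
and $\bar W\bar D\bar D^T\to0$. By \eqref{pinv}, $WD=\bar W\bar D\to0$, and
the proof ends as for Theorem 3. \hfill$\blacksquare$

\section{Extension to Switching Graphs}

Suppose that the entries $a_{ij}(t)$ in \eqref{edge} come from a piecewise
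constant graph $\mathcal G(t)$. No lower bound on the time between switches
is required.

\medskip
{\bf Theorem 5}. Let $\mathcal G(t)$ be undirected and connected for every
$t$, and let $F$ and $L$ be as in Theorem 1. Then the conclusions of
Theorem 1 hold for the edge-based protocol \eqref{edge}.

{\bf Proof.} For every pair $i<j$, give $M(t)$ the column
$a_{ij}(t)(e_i-e_j)$ and give $K$ the diagonal entry $c_{ij}=c_{ji}$. Since
$a_{ij}^2=a_{ij}$, the matrix $Z=W$ satisfies \eqref{core} with $M=M(t)$,
and $U=YKM^T$. By connectivity, the columns of $M(t)$ span
$\mathbf 1^\perp$. Hence
$$
M(t)M(t)^+=\Pi=I-\tfrac1N\mathbf 1\mathbf 1^T
$$
does not depend on $t$, so $S=W\Pi$ is continuous and satisfies
\eqref{proj} between switches. As $M(t)$ takes finitely many values, we may
set $\alpha=\max_t\|M(t)^+\|^2$. Then \eqref{energy} and \eqref{filter}
hold between switches and give, as in Lemma 2, global existence,
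convergence of $K$, $Y\in\mathcal L^2$, and $W\Pi\to0$. Lemma 1 and
\eqref{loop} yield $V\to0$. Thus $X\Pi\to0$, which is consensus.
\hfill$\blacksquare$

\medskip
{\bf Remark 4}. For the node-based protocol, the variable $Z=WD$ can jump
when the graph switches. Like \cite{LLRX}, we make no claim in that case.

\section{An Explicit Example}

The following example shows that the energy in Lemma 2 does not have to
decrease. Take two scalar agents joined by an edge, with $A=\mu\in(0,1)$,
$B=C=Q=\kappa_{12}=1$, $L=-1$, and $F<-\mu$. Under \eqref{edge}, the
variables $z=w_1-w_2$ and $c=c_{12}$ satisfy
$$
\dot z=(\mu-2c)z,\qquad \dot c=z^2.
$$
Remark 3 with $\theta=2\mu$ gives $\alpha=\mu/2$. For this value
\eqref{energy} is an equality, and $z^2/2+(c-\mu/2)^2$ is conserved. That
suffices to bound $c$, so $z\in\mathcal L^2$, and Lemma 1 applied to
$\dot z=-z+(1+\mu-2c)z$ gives $z\to0$. If $z(0)\ne0$, conservation and the
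monotonicity of $c$ also determine the final weight:
$$
c(\infty)=\frac\mu2+\sqrt{\frac{z(0)^2}{2}+\Big(c(0)-\frac\mu2\Big)^2}.
$$

\section{Conclusion}

On a fixed undirected graph, the two adaptive protocols of \cite{LLRX}
reduce to the same equation \eqref{core}, with coefficient matrices that
are transposes of each other. The inequality \eqref{energy} bounds the
weights, and the stable linear equation \eqref{filter} turns this bound
into convergence. With a decaying input for the leader and a constant
projector for switching, these two steps prove all five theorems of
\cite{LLRX}.

\begin{thebibliography}{99}
\small

\bibitem{OM} R. Olfati-Saber and R. M. Murray, ``Consensus problems in
networks of agents with switching topology and time-delays,'' {\it IEEE
Trans. Automat. Control}, 49(9), 1520--1533, 2004.

\bibitem{LDCH} Z. Li, Z. Duan, G. Chen, and L. Huang, ``Consensus of
multiagent systems and synchronization of complex networks: A unified
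viewpoint,'' {\it IEEE Trans. Circuits Syst. I}, 57(1), 213--224, 2010.

\bibitem{DDG} P. DeLellis, M. di Bernardo, and F. Garofalo, ``Novel
decentralized adaptive strategies for the synchronization of complex
networks,'' {\it Automatica}, 45(5), 1312--1318, 2009.

\bibitem{LRLF} Z. Li, W. Ren, X. Liu, and M. Fu, ``Consensus of multi-agent
systems with general linear and Lipschitz nonlinear dynamics using
distributed adaptive protocols,'' arXiv:1109.3799, 2011.

\bibitem{LLRX} Z. Li, X. Liu, W. Ren, and L. Xie, ``Distributed consensus
of linear multi-agent systems with adaptive dynamic protocols,''
arXiv:1109.3838, 2011. Journal version in {\it Automatica}, 49, 2013.
Theorem numbers refer to the preprint.

\bibitem{LLDC} Y. Lv, Z. Li, Z. Duan, and J. Chen, ``Fully distributed
adaptive output feedback protocols for linear multi-agent systems with
directed graphs: A sequential observer design approach,''
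arXiv:1511.01297, 2015.

\bibitem{SA} S. Y. Shafi and M. Arcak, ``An adaptive algorithm for
synchronization in diffusively coupled systems,'' arXiv:1309.1794, 2013.

\bibitem{LCD} Z. Li, M. Z. Q. Chen, and Z. Ding, ``Fully distributed
adaptive controllers for cooperative output regulation of heterogeneous
linear multi-agent systems with directed graphs,'' arXiv:1411.7125, 2014.

\bibitem{BW} C. I. Byrnes and J. C. Willems, ``Adaptive stabilization of
multivariable linear systems,'' in {\it Proc. 23rd IEEE Conference on
Decision and Control}, Las Vegas, 1984.

\bibitem{Ilch} A. Ilchmann, {\it Non-Identifier-Based High-Gain Adaptive
Control}, Springer, 1993.

\bibitem{Arcak} M. Arcak, ``Passivity as a design tool for group
coordination,'' {\it IEEE Trans. Automat. Control}, 52(8), 1380--1390,
2007.

\bibitem{ZM} D. Zelazo and M. Mesbahi, ``Edge agreement: Graph-theoretic
performance bounds and passivity analysis,'' {\it IEEE Trans. Automat.
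Control}, 56(3), 544--555, 2011.

\end{thebibliography}

\end{document}
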